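# The Critical Damping Exponent of the Slotine-Li Consensus Law for Leaders with Unbounded Velocity Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang showed that the Slotine-Li controller, driven by an adaptive distributed observer, achieves leader-following consensus of uncertain Euler-Lagrange systems over jointly connected directed networks when the leader's velocity is bounded. Their observer works for every linear leader without exponentially growing modes. We show that their controller does not. For an explicit leader and planar followers of unknown constant inertia, the velocity error fails to tend to zero for almost every initial condition, whatever the constant gains. We then let the damping grow like the $\gamma$th power of the estimated speed of the leader's state. If the model coefficients and their first derivatives are bounded, any $\gamma\ge3/2$ gives consensus for all such leaders. For $0\le\gamma<3/2$, we construct a model in this class that fails for every choice of scalar gains. Requiring trigonometric polynomial coefficients does not lower the threshold.

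## I. Introduction

Leader-following consensus of Euler-Lagrange (EL) systems asks a group of mechanical agents to track the position and velocity of a leader that only some of them observe. For static networks, see for example [2]. For jointly connected switching networks, Cai and Huang [3], [4] combined distributed observers with the adaptive controller of Slotine and Li [5].

Liu and Huang [1] extended the adaptive distributed observer to leaders of polynomial growth over directed networks. Their consensus theorem, however, also assumes that the leader's velocity is bounded. It admits a ramp but not a parabola. The assumption is used to bound the regressor, so that a Barbalat-type lemma applies.

Later work treats EL followers with uncertain leader dynamics [6], [7], and linear followers with exponentially unstable dynamics over undirected switching networks [8]. For a single Slotine-Li loop with a bounded reference, uniform convergence is characterized in [9]. To our knowledge, the following question has not been addressed. *Does the control law of [1] really need a bounded leader velocity, and if so, how much extra damping removes this need?*

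We multiply the damping gain of [1] by the $\gamma$th power of the estimated speed of the leader's state. For jointly connected networks and leaders without exponentially growing modes, we prove three results.

1. If the model coefficients and their first derivatives are bounded, then $\gamma\ge3/2$ gives consensus (Theorem 1). The damping can thus grow more slowly than the uncertain Coriolis forces.
2. No $\gamma<3/2$ works for this whole class, whatever scalar gains are chosen. A uniformly accelerating leader already gives a counterexample. For $0<\gamma<3/2$ and polynomial leaders of higher degree, there are counterexamples with trigonometric polynomial coefficients (Theorem 2).
3. On an explicit example with constant inertia, the unmodified law of [1] fails for all gains and almost every initial condition (Theorem 3).

State-dependent damping is a classical device [10], and the contribution here is the exact exponent. In the counterexamples with trigonometric or constant coefficients, the parameter error follows the kernel of a large regressor. This idea is borrowed from the adiabatic theorem [11] and the dark states of quantum optics [12].

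*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, and $\operatorname{col}$ stacks its arguments. For functions of time, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are Lebesgue norms on $[T,\infty)$, with $T$ given by the context. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$. Finally,
$$J(Y)=\begin{bmatrix}0&Y\\-Y^T&0\end{bmatrix}.$$

## II. Problem Formulation and Assumptions

The followers are
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^n,\quad i=1,\dots,N. \tag{1}$$
They have the two usual properties.

**Property 1:** $\dot M_i=C_i+C_i^T$.

**Property 2:** $M_i(q)a+C_i(q,\dot q)a'+G_i(q)=Y_i(q,\dot q,a,a')\Theta_i$ for all $a,a'$. Here $\Theta_i$ is an unknown constant vector, and the $j$th column of the known matrix $Y_i$ is
$$M_i^j(q)a+\Gamma_i^j(q)[\dot q,a']+G_i^j(q),$$
with $\Gamma_i^j(q)$ bilinear.

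The leader is
$$\dot v=Sv,\qquad q_0=Ev, \tag{2}$$
with $(E,S)$ observable. The network is a digraph on $\{0,\dots,N\}$, where node $0$ is the leader. It switches among finitely many weighted digraphs with a positive dwell time. The weight $a_{ij}(t)$ is positive if agent $i$ hears agent $j$, and zero otherwise.

**Problem Description:** A distributed control law solves the problem if, for all initial conditions, the solution exists for $t\ge0$ and $q_i-q_0\to0$, $\dot q_i-\dot q_0\to0$ for every $i$.

**Assumption 1.** The spectrum of $S$ lies in the closed left half-plane.

**Assumption 2.** The time axis can be divided into intervals of bounded length such that, in the union of the digraphs over each interval, every node is reachable from node $0$.

**Assumption 3.** Each $M_i$ is uniformly positive definite. The functions $M_i^j,\Gamma_i^j,G_i^j$ are $C^1$ and bounded, with bounded first derivatives.

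**Remark 1.** Assumptions 1 and 2 are taken from [1]. Assumption 3 strengthens the model bounds of [1] by imposing them on each column and on first derivatives. It holds for revolute manipulators, whose coefficients are trigonometric polynomials. We do not assume that $\dot q_0$ is bounded.

## III. Main Results

The adaptive distributed observer of [4] is
$$\dot S_i=\mu_1\sum_{j=0}^Na_{ij}(S_j-S_i),\qquad \dot\eta_i=S_i\eta_i+\mu_2\sum_{j=0}^Na_{ij}(\eta_j-\eta_i), \tag{3}$$
with $S_0=S$, $\eta_0=v$ and $\mu_1,\mu_2>0$. For $\alpha>0$ and $\gamma\ge0$, put
$$\dot q_{ri}=ES_i\eta_i-\alpha(q_i-E\eta_i),\qquad s_i=\dot q_i-\dot q_{ri},\qquad \kappa_i=(1+\|S_i\eta_i\|^2)^{\gamma/2}.$$
We study the control law
$$\tau_i=-\kappa_iK_is_i+Y_i\hat\Theta_i,\qquad \dot{\hat\Theta}_i=-\Lambda_i^{-1}Y_i^Ts_i, \tag{4}$$
where $Y_i=Y_i(q_i,\dot q_i,\ddot q_{ri},\dot q_{ri})$ and $K_i,\Lambda_i$ are symmetric positive definite. The law of [1] is the case $\gamma=0$.

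The followers interact only through (3), so we fix one follower and drop its index. Let
$$e=q-q_0,\qquad \tilde\Theta=\hat\Theta-\Theta,\qquad X=\operatorname{col}(s,\tilde\Theta),$$
$$D=\operatorname{diag}(M,\Lambda),\qquad \omega=(1+\|\dot v\|^2)^{1/2}.$$
Properties 1 and 2 give
$$D\dot X=J(Y)X-\operatorname{col}(Cs+\kappa Ks,\,0),\qquad \frac d{dt}(X^TDX)=-2\kappa s^TKs. \tag{5}$$

The first lemma is a routine extension of arguments in [1] and [13].

**Lemma 1.** *Under Assumptions 1 to 3, for any $\gamma\ge0$, every solution extends to all of $[0,\infty)$. We have $\kappa\asymp\omega^\gamma$ and*
$$\dot q_r=\dot q_0-\alpha e+\varepsilon,\qquad \dot e+\alpha e=s+\varepsilon, \tag{6}$$
*where $\varepsilon$ depends only on (2) and (3), and $\varepsilon,\dot\varepsilon$ decay exponentially. Moreover, $X$ and $\dot e$ are bounded, $\kappa^{1/2}s$ and $\dot e$ are square integrable, and $e\to0$.*

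*Proof:* Let $H(t)$ be the network Laplacian with the row and column of node $0$ deleted. By [14, Corollary 4], under Assumption 2 and for any $\mu>0$, the transition matrix $\Psi_\mu$ of $\dot x=-\mu H(t)x$ satisfies $\|\Psi_\mu(t,t')\|\lesssim\exp(-c(t-t'))$ for $t\ge t'$ and some $c>0$. Hence $\hat S=\operatorname{diag}(S_1-S,\dots,S_N-S)$ decays exponentially. The stacked error $\hat\eta=\operatorname{col}(\eta_i-v)$ obeys
$$\dot{\hat\eta}=(I\otimes S-\mu_2H\otimes I)\hat\eta+\hat S\hat\eta+\hat S\operatorname{col}(v,\dots,v).$$
The first term has transition matrix $\Psi_{\mu_2}(t,t')\otimes\exp(S(t-t'))$. By Assumption 1, this matrix and the last term decay exponentially. Since $\hat S$ is integrable, Gronwall's inequality shows that $\hat\eta$ decays exponentially. The differential equations give the same for the derivatives of $\hat S$ and $\hat\eta$. This proves $\kappa\asymp\omega^\gamma$ and (6), with
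$$\varepsilon=E(S_i\eta_i-Sv)+\alpha E(\eta_i-v).$$

The observer is a cascade of linear equations, and (5), (6) exclude finite escape in either time direction. By (5), $X$ is bounded and $\kappa^{1/2}s$ is square integrable. The stable filter in (6) gives the remaining claims. ∎

Thus positions always converge, and the problem is solved exactly when $s\to0$ along every solution.

**Theorem 1.** *Under Assumptions 1 to 3, the law (3), (4) solves the problem for every $\gamma\ge3/2$.*

*Proof:* Fix a solution, $\epsilon\in(0,1)$ and $t_0\ge1$. Implied constants will not depend on $\epsilon$ or $t_0$. Put
$$\omega_0=\omega(t_0),\qquad \ell=\epsilon\omega_0^{-\gamma},\qquad \mathcal I=[t_0-\ell,t_0+\ell].$$
Since $\dot v(t)=\exp(S(t-t_0))\dot v(t_0)$, we have $\omega\asymp\omega_0$ on $\mathcal I$, and the first three derivatives of $q_0$ are $O(\omega_0)$ there. By Lemma 1, the signals $\dot q,\dot q_r,\ddot q_r$ are $O(\omega_0)$ and vary by $O(1+\omega_0\ell)=O(1)$ on $\mathcal I$. The position $q$ varies by $O(\omega_0\ell)$.

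By Assumption 3, the matrix $A=D^{-1}J(Y)$ therefore satisfies
$$\|A(t)-A(t_0)\|\lesssim\omega_0^3\ell+\omega_0\lesssim\omega_0^\gamma,\qquad t\in\mathcal I. \tag{7}$$
The last step uses $3-\gamma\le\gamma$. Also $\|C\|+\kappa\lesssim\omega_0^\gamma$, so $\dot X=A(t_0)X+O(\omega_0^\gamma)$.

Let $X^0(t)=\exp(A(t_0)(t-t_0))X(t_0)$, with first component $s^0$. This frozen flow preserves the quadratic form of $D(t_0)$. Variation of constants gives
$$\|X-X^0\|\lesssim\omega_0^\gamma\ell=\epsilon\quad\text{on }\mathcal I. \tag{8}$$

With $M$ and $Y$ frozen at $t_0$, the vector $y=M^{1/2}s^0$ solves
$$\ddot y=-M^{-1/2}Y\Lambda^{-1}Y^TM^{-1/2}y.$$
In an orthonormal eigenbasis, the even part of $y_j$ about $t_0$ is $y_j(t_0)\cos\sigma_j(t-t_0)$ for some $\sigma_j\ge0$. Even and odd parts are orthogonal on $\mathcal I$. The mean of $\cos^2$ over any interval centered at zero is at least $\frac12(1-\frac1\pi)>\frac13$. Hence, however large $Y$ is,
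$$\frac1{2\ell}\int_{\mathcal I}\|y\|^2dt\ge\frac13\|y(t_0)\|^2.$$
Together with (8) and $\kappa\asymp\epsilon/\ell$, this gives
$$\|s(t_0)\|^2\lesssim\epsilon^2+\frac1\epsilon\int_{t_0-1}^\infty\kappa\|s\|^2dt.$$
Let $t_0\to\infty$ and then $\epsilon\to0$. ∎

**Remark 2.** The direct estimate $\frac d{dt}(s^TMs)^{3/2}\lesssim\|Y\|\|s\|^2$ proves convergence only for $\gamma\ge2$. In Theorem 1, the damping need not dominate $\|Y\|\lesssim\omega^2$. It dominates the square root of the rate $\omega^3$ in (7).

**Remark 3.** If $\dot q_0$ is bounded, then so is $\omega$ by observability, and the proof works for every $\gamma\ge0$. If all $M_i^j$ are constant and all $\Gamma_i^j$ vanish, the left side of (7) is $O(1+\omega_0\ell)$, and the proof works for $\gamma\ge1/2$.

To show that $3/2$ is sharp, we compare true solutions with approximate solutions of the undamped system. Suppose that $M$ is constant and $C=0$, and write $\langle X,X'\rangle=X^TDX'$. Given a matrix function $Y_0(t)$ and a bounded, locally absolutely continuous curve $X_*=\operatorname{col}(s_*,\Theta_*)$, split its residual as
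$$D\dot X_*-J(Y_0)X_*=R_1+\operatorname{col}(R_2,0),$$
and define
$$\delta_T=\|R_1\|_1+\|\kappa^{-1/2}R_2\|_2+\|\kappa^{1/2}s_*\|_2. \tag{9}$$

**Lemma 2.** *Let $W=\operatorname{col}(w,w')$ solve*
$$D\dot W=J(Y_0+\Delta)W-\operatorname{col}(\kappa Kw,0)+F$$
*with $\|\Delta\|_2\le1$. Then, for $t\ge T$,*
$$\big|\langle W,X_*\rangle(t)-\langle W,X_*\rangle(T)\big|\le c(\delta_T+\|\Delta\|_2)\big(\|W\|_\infty+\|\kappa^{1/2}w\|_2\big)+\|X_*^TF\|_1,$$
*where $c$ depends only on $K$ and a bound for $X_*$.*

*Proof:* Since $J(Y_0)$ is skew symmetric,
$$\frac d{dt}\langle W,X_*\rangle=W^TR_1+w^TR_2-\kappa s_*^TKw+s_*^T\Delta w'-w^T\Delta\Theta_*+X_*^TF.$$
Integrate, and use the Cauchy-Schwarz inequality and $\kappa\ge1$. ∎

**Theorem 2.** *Let the network satisfy Assumption 2. In each case below, there are followers satisfying Assumption 3 and a leader satisfying Assumption 1 such that, for all gains $K_i=kI$, $\Lambda_i=\lambda I$ with $k,\lambda,\alpha,\mu_1,\mu_2>0$, some solution has $\limsup_{t\to\infty}\|\dot q_i-\dot q_0\|>0$.*

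*(a) $0\le\gamma<3/2$, with $n=2$, two unknown parameters, and $q_0=\operatorname{col}(t^2,0)$.*

*(b) $0<\gamma<3/2$, with $q_0$ a polynomial and all model coefficients trigonometric polynomials in $q$. The model, its dimension and the leader depend on $\gamma$.*

*Proof:* **The models.** Write $q=\operatorname{col}(x,z)$ and $\Theta=\operatorname{col}(\theta_0,\theta)$. Take the Lagrangian
$$\tfrac12\theta_0\|\dot q\|^2+\sum_lf_l(x_l)\,\dot x_l\,\dot z^TB_l\theta, \tag{10}$$
where the $B_l$ are constant matrices and $f_l,f_l',f_l''$ are bounded and continuous. Define $C$ by the Christoffel symbols. The rows of $Y\Theta$ are then
$$\begin{aligned}x_l&:\quad \theta_0\ddot x_{rl}+f_l(x_l)\,\ddot z_r^TB_l\theta,\\ z&:\quad \theta_0\ddot z_r+\sum_l\frac d{dt}\big(f_l(x_l)\dot x_{rl}\big)B_l\theta.\end{aligned} \tag{11}$$
Let the true parameters be $\theta_0=1$, $\theta=0$. Then $M=I$, $C=0$, and Assumption 3 holds.

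The leader is $q_0=\operatorname{col}(\bar x(t),0)$, with $\bar x$ a polynomial of degree $d+1$ and $v=\operatorname{col}(1,t,\dots,t^{d+1})$. Initialize the observers exactly. Then $\varepsilon=0$, and $\kappa=\omega^\gamma\asymp t^{\gamma d}$ for $t\ge1$.

Replace $\tilde\Theta$ by $\lambda^{1/2}\tilde\Theta$ and $Y$ by $\lambda^{-1/2}Y$, so that $D=I$. Since $\ddot z_r=-\alpha\dot z$, we have $Y=Y_0+\Delta$ with $\|\Delta\|\lesssim\|\dot e\|$ and
$$Y_0=\operatorname{diag}\Big(\lambda^{-1/2}\ddot x_r,\ \sum_ly_lB_l\Big),\qquad y_l=\lambda^{-1/2}\frac d{dt}\big(f_l(x_l)\dot x_{rl}\big). \tag{12}$$

**A criterion for failure.** For $0<r\le1$ and a unit vector $u_T$, consider the solution with
$$e(T)=0,\qquad s(T)=0,\qquad \tilde\Theta(T)=r\operatorname{col}(0,u_T).$$
By Lemma 1, it extends back to $t=0$. By (5) and (6), with constants independent of $T$ and $r$,
$$\|X\|_\infty\le r,\qquad \|\kappa^{1/2}s\|_2+\|\Delta\|_2+\|e\|_\infty+\|\dot e\|_\infty\lesssim r. \tag{13}$$
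It suffices to construct, along a sequence $T\to\infty$, curves $X_*$ with the following properties. The curves may depend on the solution.

- (i) $\Theta_*(T)=\operatorname{col}(0,u_T)$ and $\|X_*\|_\infty\le2$.
- (ii) $\delta_T\to0$, uniformly in $r$.
- (iii) $\|\Theta_*(t)\|\le c_*$ at arbitrarily large times, where $c_*<1$ is independent of $T$ and $r$.

Indeed, for $T$ large and $r$ small, Lemma 2 with $W=X$ and $F=0$ gives $X^TX_*\ge r(1+c_*)/2$ for all $t\ge T$. At the times in (iii), $X^TX_*\le2\|s\|+c_*r$, so $\|s\|\ge r(1-c_*)/4$. Since $e\to0$, the velocity error does not tend to zero.

**Case (a).** Let $x,z,\theta$ be scalars, $B=1$ and $\bar x=t^2$. Choose a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and set
$$f(x)=\sum_{j\ge1}t_j^{-1}\chi\big(t_j^{1/2}(x-t_j^2)\big),\qquad t_j=2^j.$$
The supports are disjoint, and $f,f',f''$ are bounded.

Take $T=3\cdot2^{j_0}$ with $j_0$ large, $u_T=1$, and $\phi=\lambda^{-1/2}f(x)\dot x_r$. Define
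$$s_*=\operatorname{col}(0,\sin\phi),\qquad \Theta_*=\operatorname{col}(0,\cos\phi).$$
By (12), the residual vanishes. Property (i) holds because $\phi(T)=0$.

By (13), $x=t^2+O(1)$ and $\dot x=2t+O(1)$. So each bump with $t_j>T$ is crossed once, near time $t_j$, in time $O(t_j^{-3/2})$. Hence
$$\delta_T^2\lesssim\sum_{t_j>T}t_j^{\gamma-3/2}\to0.$$
During each crossing, $\phi$ passes continuously from $0$ to $(2+o(1))\lambda^{-1/2}$. Thus (iii) holds with $c_*=\cos(\min\{1,\lambda^{-1/2}\})$.

**Case (b).** The model and the curve $X_*$ are constructed in the Appendix. ∎

## IV. An Example

The models in Theorem 2 are built for the purpose, and their coupling parameters have true value zero. The original law also fails on an ordinary model, for any true parameter value. Let $n=2$ and
$$M_i\ddot q_i=\tau_i, \tag{14}$$
with $M_i$ an unknown constant symmetric positive definite matrix. With $\Theta=\operatorname{col}(M_{11},M_{12},M_{22})$, the regressor is $Y=\mathcal Y(\ddot q_r)$, where
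$$\mathcal Y(a)=\begin{bmatrix}a_1&a_2&0\\0&a_1&a_2\end{bmatrix}.$$
Let the leader's signal satisfy
$$\ddot q_0=\operatorname{col}(t^6\sin^3t,\ t^3\sin t). \tag{15}$$
It is generated by a system (2) with eigenvalues in $\{0,\pm\mathrm i,\pm3\mathrm i\}$. On a jointly connected network, every assumption of [1] then holds except the boundedness of $\dot q_0$.

**Theorem 3.** *Consider (14), (15) under Assumption 2 and the law (3), (4) with $\gamma=0$. Fix any gains, any true inertias and any initial state of the observer. Then, for each $i$ and Lebesgue almost every $(q_i(0),\dot q_i(0),\hat\Theta_i(0))\in\mathbb R^7$,*
$$\limsup_{t\to\infty}\|\dot q_i-\dot q_0\|>0.$$

*Proof:* Put $Y_0=\mathcal Y(\ddot q_0)$ and $\Delta=\mathcal Y(\dot\varepsilon-\alpha\dot e)$. Then $Y=Y_0+\Delta$, and $\Delta$ is bounded and square integrable.

**Step 1: an approximate solution.** For $\rho\ge0$, let $B(\rho)=\frac12\mathcal Y(\operatorname{col}(\rho,1))$, and consider
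$$DZ'=J(B(\rho))Z,\qquad Z=\operatorname{col}(\zeta,\vartheta). \tag{16}$$
Its transition matrix $\Phi$ preserves $\langle\cdot,\cdot\rangle$. The kernel of $B$ is spanned by $\operatorname{col}(1,-\rho,\rho^2)$. Let $u(\rho)$ be this vector, normalized by $u^T\Lambda u=1$. Since $\Lambda u'\perp\ker B$, the vector
$$\zeta_1=-(BB^T)^{-1}B\Lambda u'$$
satisfies $\Lambda u'=-B^T\zeta_1$. Both $u$ and $B/\rho$ are analytic in $1/\rho$ at infinity, where $B/\rho$ has rank two. Hence $\zeta_1=O(\rho^{-3})$ and $\zeta_1'=O(\rho^{-4})$. It follows that
$$Z(\rho)=\operatorname{col}(\zeta_1,u)+\int_\rho^\infty\Phi(\rho,\bar\rho)\operatorname{col}(\zeta_1'(\bar\rho),0)\,d\bar\rho$$
solves (16), with $\zeta$ and $\vartheta-u$ of order $\rho^{-3}$. Then (16) gives $Z'=O(\rho^{-2})$. In particular,
$$\|\zeta\|+\rho\|Z'\|\lesssim(1+\rho)^{-1}. \tag{17}$$

Now set $\rho=t^3\sin^2t$, so that $Y_0=2t^3\sin t\,B(\rho)$. Define
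$$X_*(t)=\operatorname{col}\big(\zeta(\rho)\cos t,\ \vartheta(\rho)\big).$$
Since $\dot\rho=2t^3\sin t\cos t+3\rho/t$, its residual is
$$R_1=\operatorname{col}\Big(M\big[\rho\zeta'(3t^{-1}\cos t-2\sin t)-\zeta\sin t\big],\ 3t^{-1}\rho\Lambda\vartheta'\Big),\qquad R_2=0.$$
We have $\int_1^\infty(1+\rho)^{-1}dt\lesssim\sum_jj^{-3/2}<\infty$, so (17) gives $\delta_T\to0$. From now on $T\in\pi\mathbb Z+\pi/2$, so that $\langle X_*,X_*\rangle(T)\to1$.

**Step 2: if $\dot e\to0$, then $X\to0$.** Suppose $\dot e\to0$, so that $s\to0$. Put $t_j=2\pi j$ and $X_j(\xi)=X(t_j+t_j^{-3/2}\xi)$ for $0\le\xi\le1$. The coefficients of the rescaled equation (5) converge uniformly, and $X_j(0)$ is bounded. Thus a subsequence of $X_j$ converges uniformly to a solution of
$$D\frac{dX_\infty}{d\xi}=J\big(2\xi B(\xi^2)\big)X_\infty$$
whose $s$-component vanishes. Its parameter component is therefore constant and lies in $\ker B(\xi^2)$ for every $\xi\in(0,1]$. Hence $X_\infty=0$. Since $X^TDX$ is nonincreasing, $X\to0$.

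**Step 3: the solutions with $X\to0$ form a null set.** For $0<r\le1$, let $\Omega_T$ be the Borel set of states $(e(T),X(T))$ whose solutions satisfy
$$X\to0,\qquad \|X\|_\infty+\|s\|_2+\|\Delta\|_2\le r.$$
Take two such solutions $(e,X)$ and $(\bar e,\bar X)$ with $e(T)=\bar e(T)$. Their difference $W=X-\bar X=\operatorname{col}(w,w')$ satisfies the equation of Lemma 2 with
$$F=-\alpha J\big(\mathcal Y(\dot e-\dot{\bar e})\big)\bar X.$$
By (6), $\|\dot e-\dot{\bar e}\|_2\le\|w\|_2$. Put $\mathcal N=\|W\|_\infty+\|w\|_2$. For large $T$, the block form of $J$ and the Cauchy-Schwarz inequality give
$$\|W^TF\|_1\lesssim r\mathcal N^2,\qquad \|X_*^TF\|_1\lesssim r\mathcal N,$$
with constants independent of $r$ and $T$.

Integrating $\frac12\frac d{dt}\langle W,W\rangle=-w^TKw+W^TF$ yields $\mathcal N^2\lesssim\|W(T)\|^2+r\mathcal N^2$. So $\mathcal N\lesssim\|W(T)\|$ for small $r$. Since $W\to0$, Lemma 2 gives
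$$|\langle W,X_*\rangle(T)|\lesssim(\delta_T+r)\|W(T)\|.$$
Fix $r$ small. For all large $T$, this inequality prevents $W(T)$ from being a nonzero multiple of $X_*(T)$. Thus $\Omega_T$ meets each line parallel to $\operatorname{col}(0,X_*(T))$ at most once. By Fubini's theorem, $\Omega_T$ is null.

By Lemma 1, every solution with $X\to0$ lies in $\Omega_T$ at time $T$ for all large $T$. The flow from time $0$ to time $T$ is a diffeomorphism, and $T$ ranges over a countable set. The initial states of these solutions therefore form a null set. Step 2 completes the proof. ∎

By Remark 3, the same example achieves consensus from every initial condition once $\gamma\ge1/2$.

## V. Conclusion

The bounded-velocity assumption of [1] cannot be dropped for the control law proposed there. Under Assumptions 1 to 3, the power-law damping in (4) restores consensus for the whole model class exactly when $\gamma\ge3/2$. This threshold concerns that class and that family of control laws, and an individual model may need less. We have not determined the least exponent for the two-link arm simulated in [1].

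## Appendix

We prove Theorem 2(b) by verifying (i)–(iii). Throughout, $T$ is a large half-integer and $t\ge T$. Constants are independent of $T$, $r$, $t$ and $j$.

**1) The model.** Since $0<\gamma<3/2$, we can choose even integers $d,h$ with
$$\max\{10,\ (\gamma-1)d+2\}\le h\le\min\{1,\gamma\}\,d/2-2. \tag{18}$$
Let $L=d/2+1$ and $x=\operatorname{col}(x_0,\dots,x_{L+1})$. Take $f_0=f_{L+1}=\sin$ and $f_1=\dots=f_L=-\cos$. The leader is given by
$$\bar x_0=2\pi t^{d-h/2+1},\qquad \bar x_l=\pi(t^{d+1}+t^{2l-1})\quad(1\le l<L),$$
$$\bar x_L=\pi t^{d+1},\qquad \bar x_{L+1}=2\pi t^{(d+h)/2+1}.$$
With the signals in (12), put $y=\operatorname{col}(y_0,\dots,y_L)$ and $b=y_{L+1}$.

Let $\theta\in(\mathbb R^{L+1})^{\otimes d}$. Let $P(y)$ stack the $d$ matrices that apply the map $w\mapsto y\wedge w$ to one tensor factor and the identity to the others. Then $P$ is linear in $y$. For $y\ne0$, its kernel is spanned by the unit vector
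$$u=(y/\|y\|)^{\otimes d}.$$
As the rank is constant, the pseudoinverse $Q(y)$ of $P(y)^T$ is smooth and homogeneous of degree $-1$ on $y\ne0$. It satisfies $P^TQ=I-uu^T$.

Let $\mathbf a=\mathbf e_0^{\otimes(d-1)}\otimes\mathbf e_1$, where $\mathbf e_0,\dots,\mathbf e_L$ is the standard basis. Define the matrices in (10) by
$$\sum_{l=0}^{L+1}y_lB_l=\operatorname{col}\big(P(y),\ b\,\mathbf a^T\big),$$
and put
$$\beta=b\,\mathbf a^Tu=b\,y_0^{d-1}y_1/\|y\|^d.$$

**2) Bounds along the solution.** By (6), (13), (18) and the Cauchy-Schwarz inequality,
$$\|e(t)\|\lesssim\Big(\int_1^t\frac{\exp(-2\alpha(t-t'))}{\kappa(t')}dt'\Big)^{1/2}\lesssim t^{-\gamma d/2}\le t^{-h-2}. \tag{19}$$
Since $\|Y\|\lesssim t^{2d}$, both $\dot X$ and $\ddot e$ are $O(t^{2d})$. By (11),
$$\dot s_{x_l}=-k\kappa s_{x_l}+\lambda^{-1/2}\big(\tilde\theta_0\ddot x_{rl}-\alpha f_l(x_l)\dot z^TB_l\tilde\theta\big).$$
So the $x$-component of $e$ satisfies $\ddot e_x=O(t^{3d/2})$. Differentiating once more gives $e_x^{(3)}=O(t^{3d})$. Substitution in (12) yields
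$$\|y^{(m)}\|\lesssim t^{(2+m)d}\ \ (m=0,1,2),\qquad |y_0|\lesssim t^{2d-h},\qquad |b|\lesssim t^{d+h},\qquad |\dot b|\lesssim t^{2(d+h)}. \tag{20}$$

We show below that $y$ never vanishes. With $\varpi=t^{3d}/\|y\|\gtrsim t^d$, homogeneity and (20) give
$$\|\dot u\|\lesssim\varpi,\qquad \|\ddot u\|\lesssim\varpi^2,\qquad \|Q\|\lesssim\|y\|^{-1},\qquad \|\dot Q\|\lesssim\varpi\|y\|^{-1}. \tag{21}$$

**3) Away from the integers.** Let $I_j=\{t:|t-j|\le j^{-d-2}\}$. We claim that, outside these intervals,
$$\max_{1\le l\le L}|\sin\bar x_l|>t^{-2}/10.$$
Otherwise, $t^m$ is within $t^{-2}/10$ of an integer for every odd $m\le d+1$. Let $j$ be the integer nearest to $t$. We show inductively that $|t^m-j^m|\le t^{-2}/10$ for these $m$. The case $m=1$ is immediate. If it holds for some $m<d+1$, then
$$|t^{m+2}-j^{m+2}|\le4t^2|t^m-j^m|<\tfrac12.$$
So $j^{m+2}$ is the integer nearest to $t^{m+2}$, and the bound holds for $m+2$. The case $m=d+1$ forces $t\in I_j$, which proves the claim.

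By (12) and (18)–(20), outside the $I_j$ we obtain
$$\|y\|\gtrsim t^{2d-2},\qquad \varpi\lesssim t^{d+2},\qquad |\beta|\lesssim t^{d+h-(h-2)(d-1)}\le t^{-2}. \tag{22}$$

**4) Near the integers.** On $I_j$, put $\nu=j^{d+h}$, $\xi=\nu(t-j)$ and $[\xi]=1+|\xi|$, so that $|\xi|\le j^{h-2}$. Every $\bar x_l(j)$ lies in $\pi\mathbb Z$, and those with $l=0,1,L+1$ lie in $2\pi\mathbb Z$. Taylor expansion in (12), together with (19), gives
$$\begin{aligned}y_0&=j^{2d-h}\big(c_0+O(j^{-2})\big),\\ y_l&=j^{2d-h}\big(\pm c_1\xi+O(j^{-2}[\xi])\big)\qquad(1\le l\le L),\\ b&=\nu\big(c_2+O(j^{-2})\big).\end{aligned}$$
Here $c_0,c_1,c_2$ are positive constants, and the sign for $l=1$ is positive. Hence
$$\|y\|\asymp j^{2d-h}[\xi],\qquad \varpi\asymp\nu/[\xi],\qquad \beta=\nu\big(g(\xi)+O(j^{-2}[\xi]^{-2})\big), \tag{23}$$
where
$$g(\xi)=\frac{c_2c_0^{d-1}c_1\xi}{(c_0^2+Lc_1^2\xi^2)^{d/2}}.$$

**5) The approximate solution.** Define $\phi(t)=\int_{-j^{h-2}}^{\xi}g$ on $I_j$, and $\phi=0$ elsewhere. Since $g$ is odd, $\phi$ vanishes at both ends of $I_j$ and is continuous. On $I_j$, we have $|\phi|\lesssim[\xi]^{-1}$ and $|\dot\phi|\lesssim\nu[\xi]^{-2}$. By (22) and (23),
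$$\|\dot\phi-\beta\|_1\lesssim1/T. \tag{24}$$

Set
$$\zeta=-Q(y)(\dot u\cos\phi+b\,\mathbf a\sin\phi),\qquad s_*=\operatorname{col}(0,\zeta,\sin\phi),\qquad \Theta_*=\operatorname{col}(0,u\cos\phi).$$
Using $Pu=0$, $P^TQ=I-uu^T$ and $u^T\dot u=0$, we find that the residual is
$$\operatorname{col}\big(0,\ \dot\zeta,\ (\dot\phi-\beta)\cos\phi,\ 0,\ (\beta-\dot\phi)u\sin\phi\big).$$
Assign the entry $\dot\zeta$ to $R_2$ outside the $I_j$, and assign everything else to $R_1$.

On $I_j$, (20), (21) and (23) show that $\dot u\cos\phi+b\,\mathbf a\sin\phi$ is $O(\nu/[\xi])$, with derivative $O(\nu^2/[\xi])$. Therefore
$$\|\zeta\|+\nu^{-1}\|\dot\zeta\|\lesssim j^{2h-d}[\xi]^{-2}\le j^{-2}[\xi]^{-2}.$$
By (18), it follows that
$$\int_{I_j}\|\dot\zeta\|\,dt\lesssim j^{-2},\qquad \int_{I_j}\kappa\|s_*\|^2dt\lesssim j^{\gamma d-d-h}\le j^{-2}.$$

Outside the $I_j$, (21) and (22) give $\|\zeta\|\lesssim t^{4-d}$ and $\|\dot\zeta\|\lesssim t^6$. Since (18) implies $d\ge24$ and $\gamma d\ge24$,
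$$\kappa\|s_*\|^2+\kappa^{-1}\|\dot\zeta\|^2\lesssim t^{8-d/2}+t^{12-\gamma d}\lesssim t^{-2}.$$
With (24), these bounds give $\delta_T\lesssim T^{-1/2}$, which is (ii).

The vector $y(T)$ is determined by $e(T)=s(T)=0$ and does not depend on $\tilde\Theta(T)$. We may therefore choose $u_T=u(T)$. Since $\phi(T)=0$ and $\|X_*\|^2=1+\|\zeta\|^2$, property (i) holds for large $T$.

Finally, $\phi(j)\to-\int_0^\infty g<0$. So in every sufficiently late $I_j$, the function $|\phi|$ takes the value $\phi_*=\min\{1,\frac12\int_0^\infty g\}$. This gives (iii) with $c_*=\cos\phi_*$. ∎

## References

[1] T. Liu and J. Huang, "Adaptive leader-following consensus for uncertain Euler-Lagrange systems under directed switching networks," arXiv:1604.07261, 2016.

[2] J. Mei, W. Ren, and G. Ma, "Distributed coordinated tracking with a dynamic leader for multiple Euler-Lagrange systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

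[3] H. Cai and J. Huang, "Leader-following consensus of multiple uncertain Euler-Lagrange systems under switching network topology," *Int. J. General Systems*, vol. 43, 2014.

[4] H. Cai and J. Huang, "The leader-following consensus for multiple uncertain Euler-Lagrange systems with an adaptive distributed observer," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[5] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, 1987.

[6] M. Lu and L. Liu, "Leader-following consensus of multiple uncertain Euler-Lagrange systems with unknown dynamic leader," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] S. Wang and J. Huang, "Adaptive leader-following consensus for multiple Euler-Lagrange systems with an uncertain leader system," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, 2019.

[8] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

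[9] A. Loría, E. Panteley, D. Popović, and A. R. Teel, "Persistency of excitation for uniform convergence in nonlinear control systems," arXiv:math/0301335, 2003.

[10] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[11] T. Kato, "On the adiabatic theorem of quantum mechanics," *J. Phys. Soc. Japan*, vol. 5, 1950.

[12] N. V. Vitanov, A. A. Rangelov, B. W. Shore, and K. Bergmann, "Stimulated Raman adiabatic passage in physics, chemistry, and beyond," *Rev. Mod. Phys.*, vol. 89, 2017.

[13] W. Liu and J. Huang, "Adaptive leader-following consensus for a class of higher-order nonlinear multi-agent systems with directed switching networks," arXiv:1601.07071, 2016.

[14] Y. Su and J. Huang, "Cooperative output regulation with application to multi-agent consensus under switching network," *IEEE Trans. Syst., Man, Cybern. B*, vol. 42, 2012.
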